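# Bistability and Collapse in the Late Arrivals Problem with Knock-on Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a mean-field network of timetabled queues. Each station is a slotted single-server queue with unit service, load $\rho<1$ and late arrivals. The time a vehicle waits at one station is added to its delay at the next. On each leg the delay also changes by an independent integer amount with mean $-b$ and standard deviation $\sigma$, where $b$ is the buffer in the timetable.

We prove that the network recovers from every initial delay law if $b$ exceeds $\rho/(2(1-\rho))$, the mean wait of the $M/D/1$ queue. Below this value every sufficiently spread-out initial law collapses: the arrivals become Poisson and the delays grow linearly. For fixed finite $\sigma$, a punctual start survives with a buffer only logarithmic in $1/(1-\rho)$, so the network is bistable at high load.

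We then find the heavy-traffic phase diagram, for $b$ of order $(1-\rho)^{-1}$ and $\sigma^2$ of order $(1-\rho)^{-3}$, under a uniform integrability condition. It has a bistable phase exactly when $\sigma^2(1-\rho)^3$ tends to a limit below $1/2$. For all but countably many scaled buffers above the critical one, a punctual start leads to exponential delays. The $EDA/D/1$ model thus arises from the dynamics of the network.

## 1 Introduction

We follow a stream of timetabled vehicles through a sequence of congested stations. A station serves one vehicle per unit slot, in order of arrival. Its $i$th slot is booked with probability $\rho<1$, and the vehicle that holds the booking arrives in slot
$$t_i=i+\xi_i. \tag{1.1}$$
With i.i.d. delays $\xi_i$ this is the late arrivals problem of Winsten [23] and Kendall [11]. With exponential delays it is the $EDA/D/1$ queue, proposed for air and railway traffic by Lancia, Guadagni, Ndreca and Scoppola [14].

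In those applications the delay law is not imposed from outside. A vehicle is late partly because it had to queue at the previous station. If it arrives with delay $\xi$ and waits $W$ slots, its delay at the next station is
$$(\xi+W+X)^+. \tag{1.2}$$
Here $X$ is the actual running time minus the scheduled one. It is independent and integer-valued, with finite mean $-b<0$. We call $b$ the *buffer* and write $\sigma^2\le\infty$ for the variance of $X$. The positive part means that an early vehicle is not admitted before its slot.

The law of $W$ depends on the law $f$ of the delays. Hence (1.1) and (1.2) define a nonlinear map $f\mapsto Tf$, and the delay law after $k$ legs is $f_k=T^kf_0$.

*Remark 1.* Consider a network of successive stages with $N$ stations each, run on a random timetable that never books a slot twice. Appendix A shows that $f_k$ is its delay law at stage $k$ in the limit $N\to\infty$. The random empty slots assumed in [14] are produced by the timetable itself. All our theorems concern this limit.

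Arrivals of the form (1.1) are negatively correlated, and they approach a Poisson stream when the delays are very spread out [10]. They fit traffic data at a large airport [7]. Their scaling limits, heavy-traffic behaviour and large deviations are studied in [2, 3, 4, 8]. In all these works the delay law is given.

The propagation of delays through a network has been treated in two main ways. Decomposition methods feed the congestion computed at one airport into the demand at the others, and are solved numerically [18, 19]. Max-plus models make each vehicle wait for prescribed predecessors. They have a critical buffer [9, 16], and the mean-field model of [16] is the closest in spirit to ours. These recursions are monotone in the delays and contain no queue in which vehicles overtake each other.

Overtaking creates a different mechanism. A timetable keeps queues short by spacing the vehicles. Dispersed delays destroy the spacing, and the longer queues then increase the delays. Bistability is known in other mean-field networks [5, 24], and so is relaxation to Poisson input [20, 22]. We know of no such result for timetabled queues.

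Section 2 defines $T$ and compares the queue with $M/D/1$. Section 3 proves, for every $\rho<1$ and every law of $X$, that
$$w_P=\frac{\rho}{2(1-\rho)}$$
is the threshold buffer for recovery from arbitrary disruptions. The case $b=w_P$ is not covered. For finite $\sigma$ we also show that a punctual start survives with a buffer of order $\Lambda+(\sigma^2\Lambda)^{1/3}$, where $\Lambda=\log(8(1+\sigma)/(1-\rho))$. The main step is an energy inequality: a station cannot bring a dispersed stream back into order.

Section 4 treats heavy traffic, with $(1-\rho)b$ and $(1-\rho)^3\sigma^2$ tending to positive limits and $(X+b)^2/\sigma^2$ uniformly integrable. We find the exact critical buffer for a punctual start, in terms of the limiting mean wait of $EDA/D/1$. The transition is discontinuous if the second limit is below $1/2$, and continuous otherwise.

## 2 The delay map: definition and comparison with Poisson arrivals

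Put $\varepsilon=1-\rho$. Let $f$ be a law on $\mathbb N=\{0,1,\dots\}$, extended by zero to $\mathbb Z$. Slot $t$ is the interval $[t,t+1)$.

Customer $i\in\mathbb Z$ is present with probability $\rho$, and is then placed at the point $i+\xi_i+U_i$. All these variables are independent, $\xi_i$ has law $f$, and $U_i$ is uniform on $[0,1)$. The $U_i$ only order the arrivals within a slot. The choice $f(x)=(1-q)q^x$ gives $EDA/D/1$.

Let $\omega$ be the resulting configuration, and let $\omega^\circ$ be the same configuration without customer $0$. The law of $\omega$ is invariant under integer shifts, and its intensity is $\rho$.

Given a configuration $\eta$, a further customer arriving at $\tau\in[t,t+1)$ waits
$$v(\eta,\tau)=\max_{r\ge0}\{\eta[t-r,\tau)-r\} \tag{2.1}$$
slots, where $\eta[\cdot)$ counts points. Take $\xi\sim f$, a uniform $U$ and $X$, independent of each other and of $\omega$. Set
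$$W=v(\omega^\circ,\xi+U),\qquad V=v(\omega,\xi+U),\qquad w(f)=\mathbb EV .$$
Thus $W$ is the wait of the holder of booking $0$, and $Tf$ is the law of (1.2). The variable $V$ is the wait of an unbooked vehicle. By shift invariance $V$ is independent of $\xi$, and
$$V-1\le W\le V. \tag{2.2}$$

We follow one vehicle by repeating this construction independently at each stage, with law $f_k$ at stage $k$. Its delays satisfy $\zeta_0\sim f_0$ and $\zeta_{k+1}=(\zeta_k+W_k+X_k)^+$, so that $\zeta_k\sim f_k$. The variables $\zeta_0,V_0,X_0,V_1,X_1,\dots$ are independent.

Put $Z_j=V_j+X_j$. For fixed $k$, let $S_m=Z_{k-1}+\dots+Z_{k-m}$, with $S_0=0$. Iterating the recursion and using (2.2), we get for $n\le k$
$$\bar\zeta-n\le\zeta_k\le\bar\zeta,\qquad \bar\zeta=\max\Big\{\max_{m\le n}S_m,\ S_n+\zeta_{k-n}\Big\}. \tag{2.3}$$
Here $\zeta_{k-n}$ is independent of $(S_m)_{m\le n}$.

Let $\Pi$ be a Poisson process of rate $\rho$ and put $V_P=v(\Pi,U)$. This is the wait in the slotted $M/D/1$ queue, whose mean is $\rho^2/(2\varepsilon)+\rho/2=w_P$. The next lemma is an instance of the directionally convex comparison of perturbed lattices with Poisson processes [6].

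**Lemma 1.** *Let $v_I$ be (2.1) with $r$ restricted to a nonempty set $I\subset\mathbb N$. For every $f$, every $\tau$ and every nondecreasing convex $\varphi\ge0$,*
$$\mathbb E\varphi(v_I(\omega,\tau))\le\mathbb E\varphi(v_I(\Pi,\tau)).$$
*In particular $w(f)\le w_P$.*

*Proof.* By monotone convergence we may take $I$ finite and keep only finitely many customers. Let $r^*(\eta)$ be the largest maximiser. Adding a point $x$ raises by one the terms with $r\ge r_x$, for some $r_x\le\infty$.

If $r^*\ge r_x$, the maximum rises by one and $r^*$ does not change. Otherwise the maximum does not change and $r^*$ cannot decrease. So $r^*$ is nondecreasing in $\eta$. With $F(\eta)=\varphi(v_I(\eta,\tau))$, the difference $F(\eta+\delta_x)-F(\eta)$ is therefore nondecreasing in $\eta$. It follows that
$$F\Big(\eta+\sum_j\delta_{x_j}\Big)\ge F(\eta)+\sum_j\big(F(\eta+\delta_{x_j})-F(\eta)\big).$$

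Let the $x_j$ form a Poisson process with the same intensity measure as customer $i$. The expectation of the right side is then the expectation of $F$ after adding customer $i$ to $\eta$. Replace the customers one at a time in this way. The result is a Poisson process of intensity at most $\rho$. ∎

We record three consequences of the construction.

First, put $R_n=\sup_{r\ge n}(\omega[-r,0)-r)$, so that $V$ has the law of $R_0+\omega[0,U)$. We have
$$\rho(e^\varepsilon-1)-\varepsilon\le-\varepsilon^2/2. \tag{2.4}$$
For Poisson input, the exponential supermartingale then gives $P(\varepsilon R_n>x)\le e^{-x-\varepsilon^2n/2}$. By Lemma 1, for every $f$,
$$\mathbb E(\varepsilon R_n)^+\le e^{-\varepsilon^2n/2},\qquad \mathbb E(\varepsilon R_0)^2\le2. \tag{2.5}$$

Second, $\omega[0,n)$ is a sum of independent Bernoulli variables. If $\xi'$ is an independent copy of $\xi$, then $\sum_iP(0\le i+\xi<n)^2=\mathbb E(n-|\xi-\xi'|)^+$. Hence
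$$\operatorname{Var}\omega[0,n)=\rho\varepsilon n+\rho^2\,\mathbb E\min(|\xi-\xi'|,n). \tag{2.6}$$

Third, the wait is a local function. Define
$$\ell_t=\max\{r\ge0:\ \omega^\circ[t-r,t+1)\ge r-2\}.$$
In this section and the next, $c$ and $C$ denote positive constants depending only on $\rho$. Chernoff's bound and (2.4) give
$$P(\ell_t\ge n)\le Ce^{-cn} \tag{2.7}$$
uniformly in $f$ and $t$. The same bound holds for $\Pi$.

Let $\eta$ be $\omega^\circ$ with at most two points added, and let $\tau$ lie in slot $t$. Every maximiser $r$ in (2.1) then satisfies
$$r+v(\eta,\tau)\le\ell_t. \tag{2.8}$$
In particular, an added point has no effect unless it lies in $[t-\ell_t,t+1)$.

**Lemma 2.** *Fix $\rho$. As $\|f\|_\infty\to0$, the law of $V$ and the law of $W$ given $\xi=z$ converge to that of $V_P$, in total variation and in mean. The convergence is uniform in $f$ and $z$.*

*Proof.* Put $M=\|f\|_\infty$. Customer $i$ falls in $[z-n,z+1)$ with a probability $p_i\le(n+1)M$, and $\sum_ip_i\le n+1$. By Le Cam's inequality [15], the restrictions of $\omega$ and $\Pi$ to this window are within $\sum_ip_i^2\le(n+1)^2M$ in total variation.

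By (2.7) and (2.8), the window determines the wait except with probability $Ce^{-cn}$. Moreover $P(W\ne V\mid\xi=z)\le M\,\mathbb E(\ell_z+1)$. All the waits have uniformly exponential tails, so the means converge as well. ∎

## 3 Recovery, collapse and bistability

**Theorem 3.** *Let $0<\rho<1$, and let $X$ be integer-valued with mean $-b<0$.*

1. *(Recovery.) If $b>w_P$, then $(f_k)$ is tight for every $f_0$. Moreover $\limsup_kP(\zeta_k>x)\to0$ as $x\to\infty$, uniformly in $f_0$.*

2. *(Collapse.) If $b<w_P$, there is $\delta>0$, depending on $\rho$ and the law of $X$, with the following property. Whenever $\|f_0\|_\infty\le\delta$, we have $\|f_k\|_\infty\to0$, the input at stage $k$ converges in law to $\Pi$, and*
$$\zeta_k/k\to w_P-b\qquad\text{almost surely.}$$

3. *(Punctual operation.) Suppose $\sigma<\infty$. Put $\Lambda=\log(8(1+\sigma)/\varepsilon)$ and $s=\max\{2\Lambda,(\sigma^2\Lambda)^{1/3}\}$. If $b\ge5s$ and $\mathbb E\zeta_0\le b/10$, then $\sup_k\mathbb E\zeta_k\le b+\sigma^2/b$.*

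*Remark 2.* For $5s\le b<w_P$ the network is bistable. Started on time, it has bounded mean delay for ever. Started with delays uniform on a long interval, it never recovers. For fixed $\sigma$ this range of buffers extends from order $\log(1/\varepsilon)$ to order $1/\varepsilon$.

Part 2 needs more than Lemma 2, because we must show that a dispersed law stays dispersed. The difference $V-W$ is a drift proportional to the local value of $f$. As in Burgers' equation, it competes with diffusion at every scale. We control it by Nash's energy method [17], together with the cancellation familiar from that equation.

**Lemma 4.** *There are $M_0,c>0$, depending only on $\rho$, such that for $M=\|f\|_\infty\le M_0$ the law $g$ of $\xi+W$ satisfies*
$$\|g\|_2^2\le\|f\|_2^2-cM^3 .$$

*Proof.* Write $\nabla f(x)=f(x+1)-f(x)$ and $D=\|\nabla f\|_2$. We have $\|f(\cdot-j)-f\|_2\le jD$ for $j\ge0$, and $\|f\|_2\le M^{1/2}$. By Cauchy–Schwarz,
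$$M^{3/2}\le\sum_x|\nabla(f^{3/2})(x)|\le\frac32\sum_x(f(x)+f(x+1))^{1/2}|\nabla f(x)|\le3D. \tag{3.1}$$

*Step 1: the diffusive part.* Let $p$ be the law of $V$. Then $h=p*f$ is the law of $\xi+V$, and
$$\|h\|_2^2=\|f\|_2^2-\frac12\sum_{j,j'}p(j)p(j')\|f(\cdot-j)-f(\cdot-j')\|_2^2\le\|f\|_2^2-p(0)p(1)D^2. \tag{3.2}$$
By Lemma 2, $p(0)p(1)\ge c_0>0$ when $M$ is small, with $c_0$ depending only on $\rho$. We also have $\|\nabla h\|_2\le D$ and $\|h-f\|_2\le w_PD$.

*Step 2: the current.* By (2.2),
$$g=h+\nabla J,\qquad J(x)=P(\xi+V=x,\ W=V-1).$$
Let $U'$ be a further independent uniform variable. Let $I_{z,r,j}(\eta)$ be the indicator of the event
$$v(\eta,z+U)=j-1,\qquad v(\eta+\delta_{z-r+U'},z+U)=j .$$
Conditioning on $\xi$ and on customer $0$ gives
$$J(x)=\rho\sum_{r\ge0,\,j\ge1}f(x-j)f(x-j-r)\,\mathbb EI_{x-j,r,j}(\omega^\circ).$$

Put $\Theta(r,j)=\mathbb EI_{z,r,j}(\omega)$. By shift invariance this does not depend on $z$. By (2.8), both $I_{z,r,j}(\omega)$ and $I_{z,r,j}(\omega^\circ)$ vanish unless $\ell_z\ge r+j$. They are equal unless customer $0$ of $\omega$ falls in $[z-\ell_z,z+1)$. Given $\omega^\circ$, this has probability at most $M(\ell_z+1)$. So (2.7) yields
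$$\Theta(r,j)\le Ce^{-c(r+j)},\qquad |\mathbb EI_{z,r,j}(\omega^\circ)-\Theta(r,j)|\le CMe^{-c(r+j)} .$$

Replacing the expectations in $J$ by $\Theta$ therefore costs at most $CM^2\|f\|_2$ in $\ell^2$. By (3.1) this is at most $CMD$. Next,
$$\|f(\cdot-j)f(\cdot-j-r)-f^2\|_2\le(2j+r)MD .$$
With $\kappa=\rho\sum_{r,j}\Theta(r,j)\in[0,C]$, we obtain
$$J=\kappa f^2+E,\qquad\|E\|_2\le CMD. \tag{3.3}$$
Since $\|\nabla(f^2)\|_2\le2MD$, it follows that $\|\nabla J\|_2\le CMD$.

*Step 3: the cancellation.* By (3.3),
$$\langle h,\nabla J\rangle=\langle h,\nabla E\rangle+\kappa\langle h-f,\nabla(f^2)\rangle+\kappa\langle f,\nabla(f^2)\rangle .$$
The first term is at most $CMD^2$ after summation by parts. The second is at most $CMD^2$ by Cauchy–Schwarz. For the third we use the identity
$$y(y'^2-y^2)=\tfrac23(y'^3-y^3)-\tfrac13(y'-y)^2(y+2y')$$
with $y=f(x)$ and $y'=f(x+1)$. The cubic terms telescope, so $\langle f,\nabla(f^2)\rangle\le0$.

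Together with (3.2), these bounds give $\|g\|_2^2\le\|f\|_2^2-(c_0-CM)D^2$. For small $M$ the claim follows from (3.1). ∎

*Proof of Theorem 3.*

*Part 1.* Put $\alpha=(b-w_P)/3$ and write
$$Z_j=(V_j-w_P-\alpha)+(X_j+b-\alpha)-\alpha .$$
Let $Y_k$ and $Y_k'$ be the maxima over $m\le k$ of the sums of the first and second brackets in $S_m$. By (2.3),
$$\zeta_k\le Y_k+Y_k'+(\zeta_0-\alpha k)^+ .$$

Choose $\theta>0$ with $\mathbb Ee^{\theta(V_P-w_P-\alpha)}\le1$. By Lemma 1 the same inequality holds for every $V_j$, so $P(Y_k>x)\le e^{-\theta x}$. The variable $Y_k'$ is stochastically smaller than the supremum of a random walk with drift $-\alpha$, which is finite. Neither bound depends on $k$ or $f_0$.

*Part 2.* Define $W^*\in\mathbb N$ by $P(W^*\ge j)=(P(V_P\ge j)-\alpha)^+$ for $j\ge1$. Here $\alpha>0$ is so small that $\mathbb EW^*>b$. By Lemma 2 there is $M_1\le M_0$ such that $W$ given $\xi=z$ stochastically dominates $W^*$, for all $z$, whenever $\|f\|_\infty\le M_1$.

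Consider the chain $\zeta^*_{k+1}=(\zeta_k^*+W_k^*+X_k)^+$, with $\zeta_0^*=\zeta_0$ and independent copies $W_k^*$ of $W^*$. Let $u(z)$ be its expected number of visits to $0$ at times $k\ge1$, starting from $z$. The drift is positive, so $u$ is bounded and $u(z)\to0$ as $z\to\infty$. For every $n$,
$$\sum_zf_0(z)u(z)\le n\|f_0\|_\infty\|u\|_\infty+\sup_{z\ge n}u(z).$$
We can therefore choose $\delta\le M_1$ so that $\|f_0\|_\infty\le\delta$ implies
$$\|f_0\|_2^2+\sum_{k\ge1}P(\zeta_k^*=0)\le M_1^2 .$$

Suppose that $\|f_j\|_\infty\le M_1$ for all $j\le k$. We can then couple the chains so that $\zeta_j\ge\zeta_j^*$ for $j\le k+1$. Convolution with the law of $X$ does not increase the $\ell^2$ norm, and taking the positive part creates mass only at $0$. Lemma 4 thus gives, for $j\le k$,
$$\|f_{j+1}\|_2^2\le\|f_j\|_2^2-c\|f_j\|_\infty^3+P(\zeta^*_{j+1}=0).$$
Summing over $j$,
$$\|f_{k+1}\|_2^2+c\sum_{j\le k}\|f_j\|_\infty^3\le M_1^2 .$$
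Hence $\|f_{k+1}\|_\infty\le M_1$, and by induction this holds for all $k$.

The same inequality shows that $\|f_k\|_\infty\to0$. The Poisson limit follows as in the proof of Lemma 2.

Since $\zeta_k\ge\zeta_k^*\to\infty$, the positive part in the recursion acts only finitely often. The $W_k$ have bounded second moments, and their conditional means given the past tend uniformly to $w_P$. The strong laws for martingale differences and for $(X_k)$ give $\zeta_k/k\to w_P-b$.

*Part 3.* Let $f$ have mean at most $\mu$, and let $0<\theta\le1/2$. By (2.6), the variance of $\omega[0,n)$ is at most $\varepsilon n+2\mu$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\mathbb Ee^{\theta(\omega[0,n)-n)}\le e^{-\theta\varepsilon n/2+2\theta^2\mu}.$$
Now $V$ is stochastically at most $1+\max_{n\ge1}(\omega[-n,0)-n)$. Summing over $n$ gives
$$\mathbb Ee^{\theta V}\le\frac4{\theta\varepsilon}\,e^{2\theta^2\mu}. \tag{3.4}$$

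Take $\theta=\Lambda/s$ and $\mu=b/10+1/\theta+\sigma^2/b$. Then $2\le1/\theta\le2(1+\sigma)$, so $\log(4/(\theta\varepsilon))\le\Lambda$. Since $s\ge4$, $\Lambda\sigma^2\le s^3$ and $b\ge5s$,
$$\frac1\theta\log\mathbb Ee^{\theta V}\le s+2\theta\mu\le s+\frac b{10}+2+\frac{2s^2}b\le\frac b2 .$$

Suppose that $\mathbb E\zeta_j\le\mu$ for $j<k$, and split $Z_j=(V_j-b/2)+(X_j+b/2)$. As in Part 1, the maximal partial sum of the first brackets has mean at most $1/\theta$.

For the second brackets we use Kingman's bound [13]. A random walk with drift $-\alpha$ and step variance $\sigma^2$ has expected supremum at most $\sigma^2/(2\alpha)$. Here this equals $\sigma^2/b$. By (2.3), $\mathbb E\zeta_k\le\mu$. Induction completes the proof, because $\mu\le b+\sigma^2/b$. ∎

## 4 The phase diagram in heavy traffic

We now take a sequence of models along which $\varepsilon\to0$ and
$$\varepsilon b\to a\in(0,\infty),\qquad\varepsilon^3\sigma^2\to\gamma\in(0,\infty),\qquad (X+b)^2/\sigma^2\text{ is uniformly integrable.} \tag{4.1}$$
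Waits will be of order $\varepsilon^{-1}$ and delays of order $\varepsilon^{-2}$.

For a law $\nu$ on $[0,\infty]$, let $G_\nu$ be the continuous centred Gaussian process with stationary increments, $G_\nu(0)=0$, and
$$\operatorname{Var}G_\nu(t)=\int_0^t\nu((y,\infty])\,dy .$$
It is constructed as a limit in Lemma 6. Put $\Psi(\nu)=\mathbb E\sup_{t\ge0}(G_\nu(t)-t)$.

When $\nu$ is exponential with rate $\beta$, we write $G_\beta$ and $\psi(\beta)$. The value $\beta=0$ stands for $\nu=\delta_\infty$. In that case $G_0$ is a Brownian motion and $\psi(0)=1/2$. By Lemma 6, $\psi(\beta)$ is the limit of $\varepsilon$ times the mean wait in $EDA/D/1$ with $q=e^{-\beta\varepsilon^2}$. Define
$$H(\beta)=\frac{\gamma\beta}2+\psi(\beta),\qquad a_c=\min_{\beta\ge0}H(\beta). \tag{4.2}$$
The minimum exists because $\psi$ is nonnegative and, by Lemma 7, continuous. For $a>a_c$ put
$$\beta_-=\sup\{\beta:H(\beta)<a\},\qquad\beta_+=\sup\{\beta:H(\beta)\le a\}.$$

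**Theorem 5.** *Assume (4.1).*

1. *Let $a>a_c$ and $\zeta_0=0$. Then $(f_k)$ is tight for all small $\varepsilon$. If $k=k(\varepsilon)$ satisfies $\varepsilon k\to\infty$, then for $y>0$*
$$e^{-\beta_+y}\le\liminf P(\varepsilon^2\zeta_k>y)\le\limsup P(\varepsilon^2\zeta_k>y)\le e^{-\beta_-y}.$$
*For all but countably many $a>a_c$, both $\beta_\pm$ equal the largest root $\beta_*$ of $H(\beta)=a$. In that case $\varepsilon^2\zeta_k$ converges in law to an exponential variable of rate $\beta_*$, and $\varepsilon w(f_k)\to\psi(\beta_*)$.*

2. *Let $a<a_c$ and $\lambda<1/2-a$. For all small $\varepsilon$ and every $f_0$, almost surely $\liminf_k\zeta_k/k\ge\lambda/\varepsilon$.*

3. *We have $a_c<1/2$ if $\gamma<1/2$, and $a_c=1/2$ if $\gamma\ge1/2$. As $a\downarrow a_c$, both $\beta_\pm$ tend to the largest minimiser $\beta_c$ of $H$. This minimiser is positive if and only if $\gamma<1/2$.*

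*Remark 3.* Since $\varepsilon w_P\to1/2$, Theorems 3 and 5 give the following phases for small $\varepsilon$.

| Scaled buffer | Behaviour |
|---|---|
| $a<a_c$ | delays grow linearly from every start |
| $a_c<a<1/2$ | a punctual start survives; a sufficiently dispersed start collapses |
| $a>1/2$ | every start recovers |

For $\gamma<1/2$ the middle phase is present. The scaled delays then stay bounded in law as $a\downarrow a_c$, so collapse is not preceded by any divergence. For $\gamma\ge1/2$ they diverge as $a\downarrow1/2$. Thus $(\gamma,a)=(1/2,1/2)$ is a tricritical point.

*Remark 4.* The equation $H(\beta)=a$ divides the buffer into two parts. The queue uses $\psi(\beta)$. The remainder $\gamma\beta/2$ is the drift that gives (1.2) an exponential law of rate $\beta$, as in Kingman's heavy-traffic theorem [12].

The proof rests on three lemmas. The first is a Gaussian limit of the kind found in [2], in a form that allows arbitrary delay laws.

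**Lemma 6.** *Let $\varepsilon\to0$, and let $f$ vary so that $\varepsilon^2|\xi-\xi'|$ converges in law on $[0,\infty]$ to $\nu$. Then $\varepsilon w(f)\to\Psi(\nu)$. Moreover $\sup_t(G_\nu(t)-t)$ has a finite second moment, and $\Psi$ is nondecreasing for the stochastic order.*

*Proof.* Put $Y(\varepsilon^2r)=\varepsilon(\omega[-r,0)-\rho r)$ and interpolate linearly. Then $\varepsilon R_0=\sup_t(Y(t)-t)$.

The process $Y$ is a sum over customers of independent centred terms bounded by $\varepsilon$. By (2.6), its increment over an interval of length $t$ has variance tending to $\operatorname{Var}G_\nu(t)$. Lindeberg's theorem gives convergence of the finite-dimensional laws. An increment over $n\ge1$ slots has fourth moment at most $\varepsilon^4(n+3n^2)\le4(\varepsilon^2n)^2$. This gives tightness on compact intervals.

By (2.5), the suprema have second moment at most $2$. Also by (2.5), restricting them to $t\le L$ changes their mean by at most $e^{-L/2}+o(1)$. Letting $\varepsilon\to0$ and then $L\to\infty$ gives $\varepsilon\mathbb ER_0\to\Psi(\nu)$. Finally, $w(f)=\mathbb ER_0+\rho/2$.

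For monotonicity we use the Sudakov–Fernique inequality [1, Theorem 2.2.3]. If two Gaussian vectors have equal means, and the variances of all their differences are ordered, then their expected maxima are ordered in the same way. Apply this on finite sets of times and pass to the limit. ∎

**Lemma 7.** *The function $\psi$ is continuous and nonincreasing on $[0,\infty)$. It satisfies*
$$\psi(\beta)>\tfrac12-\tfrac\beta4\quad(\beta>0),\qquad\psi(\beta)=\tfrac12-\tfrac\beta4+o(\beta)\quad(\beta\downarrow0).$$

*Proof.* Monotonicity follows from Lemma 6. Let $\tau_\beta$ be the first maximiser of $G_\beta(t)-t$. Scaling time and comparing with the value at $\tau_\beta$ gives, for $u>0$,
$$u^{-1}\psi(\beta/u^2)=\mathbb E\sup_t(G_\beta(t)-ut)\ge\psi(\beta)+(1-u)\mathbb E\tau_\beta. \tag{4.3}$$
The middle term is finite and convex in $u$, so $\psi$ is continuous on $(0,\infty)$.

For $u<1$ the left side is at most $\psi(\beta)/u$. Letting $u\uparrow1$ gives $\mathbb E\tau_\beta\le\psi(\beta)\le1/2$. For $\beta=0$, letting $u\downarrow1$ also gives $\mathbb E\tau_0\ge1/2$.

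We claim that
$$\psi(\beta)=\tfrac12\,\mathbb Ee^{-\beta\tau_\beta}\qquad(\beta>0). \tag{4.4}$$
Let $A$ be the stationary Ornstein–Uhlenbeck process $dA=-\beta A\,dt+dB$, where $B$ is a Brownian motion. We may take $G_\beta(t)=A(-t)-A(0)$. The process
$$Q(t)=\sup_{s\le t}\{A(s)-A(t)-(t-s)\}$$
is stationary and square integrable, with mean $\psi(\beta)$. It satisfies $dQ=(\beta A-1)dt-dB+dL$, where $L$ is continuous and increases only when $Q=0$. Itô's formula for $Q^2$ and stationarity give
$$\psi(\beta)=\tfrac12+\beta\,\mathbb E[Q(0)A(0)].$$

By reversibility of $A$,
$$G_\beta(t)=\int_0^te^{-\beta(t-s)}dB'(s)-(1-e^{-\beta t})A(0), \tag{4.5}$$
where $B'$ is a Brownian motion independent of $A(0)$. Given $B'$, the variable $Q(0)$ is a convex Lipschitz function of $A(0)$. Its derivative is $-(1-e^{-\beta\tau_\beta})$ almost everywhere. Since $\operatorname{Var}A(0)=1/(2\beta)$, Gaussian integration by parts gives
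$$\beta\,\mathbb E[Q(0)A(0)]=-\tfrac12\mathbb E(1-e^{-\beta\tau_\beta}).$$
This proves (4.4).

Jensen's inequality now gives $\psi(\beta)\ge\frac12e^{-\beta/2}>\frac12-\frac\beta4$. In particular $\psi$ is continuous at $0$.

For the expansion, use the same $B'$ and the same standard normal variable $\sqrt{2\beta}A(0)$ in (4.5) for all $\beta$. Then $G_\beta\to B'$ locally uniformly, and so $\liminf_{\beta\to0}\tau_\beta\ge\tau_0$. By (4.4) and Fatou's lemma,
$$\liminf_{\beta\to0}\frac{1/2-\psi(\beta)}\beta\ge\frac{\mathbb E\tau_0}2=\frac14 .$$
The reverse inequality follows from the lower bound just proved. ∎

The last lemma turns a bound on the past drift into a bound on the present wait. Put
$$d_j=-\varepsilon\,\mathbb EZ_j=\varepsilon b-\varepsilon w(f_j)\in[\varepsilon b-\tfrac12,\ \varepsilon b].$$

**Lemma 8.** *Assume (4.1). Fix $\beta>0$, and let $k$ and $f_0$ depend arbitrarily on $\varepsilon$. The following hold along any subsequence, for every $y>0$.*

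1. *If $\zeta_0=0$ and $d_j\ge\gamma\beta/2$ for all $j<k$, then*
$$\limsup P(\varepsilon^2\zeta_k>y)\le e^{-\beta y},\qquad\limsup\varepsilon w(f_k)\le\psi(\beta).$$

2. *If $d_j\le\gamma\beta/2$ for $k-n'\le j<k$, where $n'\le k$ and $\varepsilon n'\to\infty$, then*
$$\liminf P(\varepsilon^2\zeta_k>y)\ge e^{-\beta y},\qquad\liminf\varepsilon w(f_k)\ge\psi(\beta).$$

*Proof.* By (2.5), $\operatorname{Var}V_j=O(\varepsilon^{-2})$ uniformly in $f_j$. By Kolmogorov's inequality, the centred $V_j$ contribute $o(\varepsilon^{-2})$ in probability over $O(1/\varepsilon)$ steps. Donsker's theorem for the $X_j$ then gives
$$\varepsilon^2\big(S_{\lfloor t/\varepsilon\rfloor}-\mathbb ES_{\lfloor t/\varepsilon\rfloor}\big)\Rightarrow\sqrt\gamma\,B(t) \tag{4.6}$$
on compact intervals. This holds uniformly in the starting index and in the laws $f_j$. We also recall that $\sup_t(\sqrt\gamma B(t)-\gamma\beta t/2)$ is exponential with rate $\beta$.

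*Part 1.* The steps of $S$ have mean at most $-\alpha$, where $\alpha=\gamma\beta/(2\varepsilon)$. For small $\varepsilon$ their variance is at most $2\sigma^2$. Kolmogorov's inequality on dyadic blocks gives, for $x\ge0$ and $n\ge1$,
$$P\Big(\max_{n\le m\le k}S_m>x\Big)\le\sum_{j\ge0}\frac{2^{j+2}n\sigma^2}{(x+2^jn\alpha)^2}. \tag{4.7}$$
For $x=0$ and $n=\lfloor L/\varepsilon\rfloor$ the right side is $O(1/L)$.

Pass to a subsequence along which $\varepsilon k\to t_*\in[0,\infty]$. Since the $d_j$ are bounded, we may also assume that $-\varepsilon^2\mathbb ES_{\lfloor t/\varepsilon\rfloor}$ converges locally uniformly. Its limit $\Delta$ is Lipschitz, with $\Delta'\ge\gamma\beta/2$. By (2.3), (4.6) and (4.7),
$$\varepsilon^2\zeta_k\Rightarrow Y=\sup_{t\le t_*}\big(\sqrt\gamma B(t)-\Delta(t)\big).$$

The strong Markov property at the first passage above $x\ge0$ gives
$$P(Y>x+y)\le e^{-\beta y}P(Y>x).$$
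Taking $x=0$ proves the first claim. For an independent copy $Y'$ we also get
$$P(|Y-Y'|>y)=2P(Y>Y'+y)\le2e^{-\beta y}P(Y>Y')\le e^{-\beta y}.$$
Lemma 6 gives the second claim.

*Part 2.* We show that, uniformly in $x\ge0$,
$$P(\varepsilon^2\zeta_k>x+y)\ge e^{-\beta y}P(\varepsilon^2\zeta_k\ge x)-o(1). \tag{4.8}$$
Fix $L>0$ and $y'>y$, and put $n=\lfloor L/\varepsilon\rfloor$. Let $\bar\zeta$ be given by (2.3) with $2n$ steps. Then $0\le\bar\zeta-\zeta_k\le2n=o(\varepsilon^{-2})$. We can write
$$\bar\zeta=\max\Big\{\max_{m\le n}S_m,\ S_n+\tilde\zeta\Big\},$$
with $\tilde\zeta$ independent of $S_n$. Split the event $\{\varepsilon^2\bar\zeta\ge x\}$ into two cases.

In the first case, $\varepsilon^2S_m\ge x$ for some $m\le n$. Condition on the walk up to the first such $m$. By (4.6) and the bound on the $d_j$, the next $n$ steps take it above $x+y'$ with probability at least $\pi_L-o(1)$, where
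$$\pi_L=P\Big(\max_{t\le L}(\sqrt\gamma B(t)-\gamma\beta t/2)>y'\Big).$$

In the second case there is no such $m$, and $\varepsilon^2(S_n+\tilde\zeta)\ge x$. Then $\varepsilon^2\bar\zeta>x+y'$ unless $\varepsilon^2(S_n+\tilde\zeta)\in[x,x+y']$. By (4.6), this exception has probability at most $y'/\sqrt{2\pi\gamma L}+o(1)$.

Adding the two cases, we obtain
$$P(\varepsilon^2\zeta_k>x+y)\ge\pi_L\,P(\varepsilon^2\zeta_k\ge x)-\frac{y'}{\sqrt{2\pi\gamma L}}-o(1).$$
Letting $L\to\infty$ and then $y'\downarrow y$ proves (4.8).

Taking $x=0$ in (4.8) gives the first claim. Averaging (4.8) over $x=\varepsilon^2\zeta_k'$, where $\zeta_k'$ is an independent copy, gives
$$P(\varepsilon^2|\zeta_k-\zeta_k'|>y)\ge2e^{-\beta y}P(\zeta_k\ge\zeta_k')-o(1)\ge e^{-\beta y}-o(1).$$
Laws on $[0,\infty]$ form a compact set, so Lemma 6 applies along subsequences. It gives the second claim. ∎

*Proof of Theorem 5.* Applying Lemma 8 to a hypothetical sequence of counterexamples yields two uniform statements. Given $\beta,\alpha>0$, there is $L$ such that the following hold for all small $\varepsilon$.

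(A) If $\zeta_0=0$ and $d_j\ge\gamma\beta/2$ for all $j<k$, then $\varepsilon w(f_k)\le\psi(\beta)+\alpha$.

(B) For every $f_0$ and $k\ge L/\varepsilon$, if $d_j\le\gamma\beta/2$ for $k-L/\varepsilon\le j<k$, then $\varepsilon w(f_k)\ge\psi(\beta)-\alpha$.

*A lower bound on the drift.* Let $\zeta_0=0$, and take $\beta>0$ with $H(\beta)<a$. Apply (A) with $\alpha=(a-H(\beta))/2$. For small $\varepsilon$, induction on $k$ gives
$$d_k\ge\varepsilon b-\psi(\beta)-\alpha\ge\gamma\beta/2\qquad\text{for all }k\ge0. \tag{4.9}$$

*An upper bound on the drift.* Let $\beta_1>0$ be such that $H>a$ on $[\beta_1,\infty)$. We claim that there is $L'$ such that, for small $\varepsilon$ and every $f_0$,
$$d_k\le\gamma\beta_1/2\qquad\text{for all }k\ge L'/\varepsilon. \tag{4.10}$$

Put $3\alpha=\min_{\beta\ge\beta_1}H(\beta)-a>0$ and $\beta_m=\beta_1+2(m-1)\alpha/\gamma$. For a large enough fixed $m$, the bound $d_j\le\gamma\beta_m/2$ holds for all $j$, because $d_j\le\varepsilon b$.

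Suppose that this bound holds from some stage on, for some $m\ge2$. By (B), after a further $O(1/\varepsilon)$ stages we have
$$d_k\le(a+\alpha)-\psi(\beta_m)+\alpha\le\gamma\beta_m/2-\alpha=\gamma\beta_{m-1}/2 .$$
Finitely many repetitions prove (4.10).

*Part 1.* For fixed small $\varepsilon$, (4.9) allows us to use (4.7) with $n=1$. Its right side does not depend on $k$ and tends to $0$ as $x\to\infty$. With (2.3), this proves tightness.

Apply Part 1 of Lemma 8 using (4.9), and let $\beta$ tend to $\beta_-$ through values with $H(\beta)<a$. Apply Part 2 using (4.10) with $n'=\lfloor k/2\rfloor$, and let $\beta_1\downarrow\beta_+$. This gives the stated bounds on the tail. It also shows that all limit points of $\varepsilon w(f_k)$ lie in $[\psi(\beta_+),\psi(\beta_-)]$.

The point $\beta_+$ is the largest root of $H=a$. If $\beta_-<\beta_+$, it is a local minimiser of $H$. A real function takes only countably many values at its local minimisers, so this happens for at most countably many $a$.

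*Part 2.* If $a<a_c$, then (4.10) holds for every $\beta_1>0$. One more application of (B) gives $\varepsilon w(f_k)\ge\psi(\beta_1)-\alpha$ for all large $k$, with any fixed $\alpha>0$. Choose $\beta_1$ and $\alpha$ so that $\psi(\beta_1)-\alpha-a>\lambda$.

For small $\varepsilon$ we then have $\mathbb EZ_k-1\ge\lambda/\varepsilon$ for all large $k$. By (2.2), $\zeta_k\ge\sum_{j<k}(Z_j-1)$. The strong law for independent variables with bounded variances gives the claim.

*Part 3.* By Lemma 7, for $\beta>0$,
$$H(\beta)-\tfrac12>\big(\tfrac\gamma2-\tfrac14\big)\beta ,$$
and the two sides differ by $o(\beta)$ as $\beta\downarrow0$. If $\gamma\ge1/2$, then $0$ is the only minimiser and $a_c=1/2$. If $\gamma<1/2$, then $a_c<1/2=H(0)$ and all minimisers are positive.

Finally, $\beta_c\le\beta_-\le\beta_+$ for $a>a_c$. As $a\downarrow a_c$, the compact sets $\{H\le a\}$ decrease to the set of minimisers. Hence $\beta_+\downarrow\beta_c$. ∎

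## 5 Conclusions

Once the delays are generated by the queues themselves, two familiar models of a congested station describe two states of the same network. In the heavy-traffic regime (4.1), the $EDA/D/1$ queue describes punctual operation and determines the least buffer that sustains it. At every load, the $M/D/1$ queue describes the collapsed state and determines the buffer that guarantees recovery.

The two buffers can be very different. A timetable padded only for the waits observed in normal operation may therefore be unable to recover from a disruption. As an indication, at $\rho=0.98$, the upper value quoted in [14] for London Heathrow, $w_P$ is $24.5$ slots. The asymptotic relation $\sigma^2\varepsilon^3=1/2$ gives $\sigma=250$ slots at that load.

We have let the number of stations tend to infinity before the number of legs, and our stages are visited in sequence. The lifetime of punctual operation in a finite network with a circulating fleet is left open. So are the boundary cases $b=w_P$ and $a=a_c$.

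## Appendix A. The limit of many stations

Each stage $k\in\mathbb N$ consists of $N$ stations. For every $i\in\mathbb Z$ there is a batch of $K=\lfloor\rho N\rfloor\ge1$ vehicles. At each stage, the vehicles of batch $i$ are booked for slot $i$ of that stage's clock, at $K$ distinct stations. The assignments are uniformly random injections, independent over batches and stages.

The initial delays are i.i.d. with law $f_0$. The wait of a vehicle is (2.1), applied to the other vehicles at its station. Delays are updated by (1.2), with fresh variables $U$ and $X$ for each vehicle and stage.

**Proposition 9.** *Fix $k$ and finitely many distinct vehicles. As $N\to\infty$, their delays at stage $k$ converge in law to independent variables with law $f_k$.*

*Proof.* We use induction on $k$. The delays at stage $k$ are a shift-covariant function of i.i.d. data attached to the batches. They are exchangeable within each batch and independent of the assignments at stage $k$. The input of a station is therefore stationary and ergodic with rate $K/N<1$, and (2.1) is finite.

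With probability tending to one, the chosen vehicles visit distinct stations. Fix $n$, and consider the other slots $|i|\le n$ at those stations. Their bookings are asymptotically independent, each with probability $\rho$, and they concern distinct vehicles. By exchangeability and the induction hypothesis, all the delays involved are asymptotically independent with law $f_k$.

It remains to show that, for large $n$, these data determine the waits with probability close to one, uniformly in large $N$. The station of a chosen vehicle is distributed as a given station conditioned on one slot being booked. This conditioning multiplies probabilities by at most $N/K$. Since the delays are tight, it is enough to consider a given station and a fixed arrival slot $t$.

The expected number of vehicles from batches $|i|>n$ that arrive in a fixed slot $s$ is at most the probability that a delay exceeds $n-|s|$. This is small for large $n$, uniformly in $N$. In particular, the input on bounded windows converges in law to $\omega$.

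Let $E_s$ be the event that the server is idle in slot $s$. Let $E_s^r\supset E_s$ be the same event for the queue started empty in slot $s-r$. Conservation of work gives $P(E_s)=1-K/N$, and the corresponding probability in the limiting queue is $\varepsilon$. As $E_s^r$ depends on a bounded window,
$$\lim_{r\to\infty}\lim_{N\to\infty}P(E_s^r\setminus E_s)=0 .$$

For large $m$, the limiting queue is idle in one of the $m$ slots before $t$ with probability close to one. Choosing $r$ after $m$ shows that the same is true for all large $N$. On that event, the wait in slot $t$ depends only on the arrivals in $[t-m,t+1)$. This completes the induction. ∎

## References

[1] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, Springer, 2007.

[2] V. F. Araman and P. W. Glynn, Fractional Brownian motion with $H<1/2$ as a limit of scheduled traffic, *J. Appl. Probab.* 49 (2012).

[3] V. F. Araman and P. W. Glynn, Stability of a queue fed by scheduled traffic at critical loading, arXiv:2212.04164.

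[4] V. F. Araman, H. Chen, P. W. Glynn and L. Xia, On a single server queue fed by a scheduled traffic with Pareto perturbations, arXiv:2102.07026.

[5] F. Baccelli, A. Rybko, S. Shlosman and A. Vladimirov, Metastability of queuing networks with mobile servers, *J. Stat. Phys.* 173 (2018).

[6] B. Błaszczyszyn and D. Yogeshwaran, On comparison of clustering properties of point processes, *Adv. Appl. Probab.* 46 (2014).

[7] M. V. Caccavale, A. Iovanella, C. Lancia, G. Lulli and B. Scoppola, A model of inbound air traffic: the application to Heathrow airport, *J. Air Transp. Manag.* 34 (2014).

[8] S. Della Corte and M. Mandjes, Sample-path large deviations for scheduled arrival processes with unpunctuality, arXiv:2607.12666.

[9] R. M. P. Goverde, Railway timetable stability analysis using max-plus system theory, *Transp. Res. B* 41 (2007).

[10] G. Guadagni, S. Ndreca and B. Scoppola, Queueing systems with pre-scheduled random arrivals, *Math. Methods Oper. Res.* 73 (2011).

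[11] D. G. Kendall, Some recent work and further problems in the theory of queues, *Theory Probab. Appl.* 9 (1964).

[12] J. F. C. Kingman, On queues in heavy traffic, *J. Roy. Statist. Soc. B* 24 (1962).

[13] J. F. C. Kingman, Some inequalities for the queue $GI/G/1$, *Biometrika* 49 (1962).

[14] C. Lancia, G. Guadagni, S. Ndreca and B. Scoppola, Asymptotics for the late arrivals problem, *Math. Methods Oper. Res.* 88 (2018), 475–493.

[15] L. Le Cam, An approximation theorem for the Poisson binomial distribution, *Pacific J. Math.* 10 (1960).

[16] J. Moran, M. Romeijnders, P. Le Doussal, F. P. Pijpers, U. Weitzel, D. Panja and J.-P. Bouchaud, Timeliness criticality in complex systems, *Nature Physics* 20 (2024).

[17] J. Nash, Continuity of solutions of parabolic and elliptic equations, *Amer. J. Math.* 80 (1958).

[18] M. D. Peterson, D. J. Bertsimas and A. R. Odoni, Decomposition algorithms for analyzing transient phenomena in multiclass queueing networks in air transportation, *Oper. Res.* 43 (1995).

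[19] N. Pyrgiotis, K. M. Malone and A. Odoni, Modelling delay propagation within an airport network, *Transp. Res. C* 27 (2013).

[20] A. Rybko and S. Shlosman, Poisson hypothesis for information networks, I and II, *Mosc. Math. J.* 5 (2005).

[22] A. L. Stolyar, Asymptotic behavior of the stationary distribution for a closed queueing system, *Probl. Inf. Transm.* 25 (1989).

[23] C. B. Winsten, Geometric distributions in the theory of queues, *J. Roy. Statist. Soc. B* 21 (1959).

[24] R. J. Gibbens, P. J. Hunt and F. P. Kelly, Bistability in communication networks, in *Disorder in Physical Systems*, Oxford University Press, 1990.
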